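\documentclass[journal,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}

\begin{document}

\title{Revisiting the Nonlinear Source Coding Theorem: An Elementary Proof from Its Uniform Boundedness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's source coding theorem concerns a source with one probability distribution. Lang, Yang, Zhang and Ma recently gave a \textit{nonlinear source coding theorem} for discrete IID sources under a sublinear expectation, assuming a moment condition, a compactness condition and a uniform boundedness condition. Their proof uses a strong law of large numbers and a Sanov theorem under sublinear expectations. We give a short proof of the whole theorem, for finite and countable alphabets, that uses neither result and needs only the last of the three conditions. The key observation is that this condition forces an IID source to have a single distribution, so that one classical code meets both the maximum and the minimum error probability criteria. Separately, for finite alphabets, we determine the optimal rates under both criteria without uniform boundedness. A binary example then shows that this condition cannot be dropped from either statement of the theorem.
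\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Source Coding with a Family of Distributions}

In classical information theory, a memoryless source is specified by a distribution $p$, and it can be compressed with vanishing error probability at every rate above the entropy $H(p)$ \cite{shannon}. Peng's nonlinear expectation theory \cite{peng} replaces the underlying probability measure by a family $\{P_\theta\}_{\theta\in\Theta}$. A source symbol then has a family of distributions $\{p_\theta\}_{\theta\in\Theta}$, and a code has a maximum and a minimum error probability.

Let $V=\sup_\theta P_\theta$. The main theorem of Lang, Yang, Zhang and Ma \cite[Theorem~3]{lang} states that, for a discrete IID source, every rate above $\inf_\theta\sum_x p_\theta(x)\log\frac1{V(x)}$ is achievable under the minimum error probability criterion, and every rate above $\sup_\theta H(p_\theta)$ is achievable under the maximum error probability criterion. Besides a moment condition and a compactness condition, it assumes \textit{uniform boundedness}: the sum of $V(\bx^n)$ over all blocks $\bx^n$ of length $n$ is bounded in $n$.

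In this paper, we prove that theorem from the identity
\begin{equation}\label{eq:key}
\sum_{\bx^n}V(\bx^n)=\Big(\sum_x V(x)\Big)^n .
\end{equation}
The right side is bounded only if $\sum_xV(x)=1$, and then all the $p_\theta$ coincide. The two statements thus become one, the direct part of Shannon's theorem, which we prove by computing two moments. The complete argument consists of the proofs of Theorems~\ref{thm:char} and~\ref{thm:main}.

The same observation shows that the hypotheses of \cite[Theorem~3]{lang} exclude every source whose distribution is actually uncertain. It is therefore natural to ask whether a proof could avoid uniform boundedness. In Section~\ref{sec5} we show that both statements are false without it, and we give the correct rates for IID sources on finite alphabets. That section and the Appendix are not used in the proof of the coding theorem.

\begin{table*}[tbp]
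\centering
\caption{Comparison of proofs of the nonlinear source coding theorem.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{|l|X|X|X|}
\hline
\textbf{Proof} & \textbf{Conditions on the IID Source} & \textbf{Blocks Encoded} & \textbf{Results Invoked}\\ \hline
This paper, both statements & Uniform boundedness & Blocks of probability at least $2^{-nR}$ & Markov's inequality and dominated convergence for series\\ \hline
\cite{lang}, statement 1) & Uniform boundedness, moment and compactness conditions & Typical blocks, along a subsequence of lengths & Strong law of large numbers under sublinear expectations \cite{zhang}\\ \hline
\cite{lang}, statement 2) & As for statement 1) & Blocks of small empirical entropy & Counting by types; Sanov theorem under sublinear expectations \cite{gao}\\ \hline
\end{tabularx}
\end{table*}

\subsection{From Nonlinear Limit Theorems to Elementary Estimates}

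The proof in \cite{lang} builds a different code for each criterion. One is analyzed by Zhang's strong law of large numbers \cite{zhang}, and the other by the Sanov theorem of Gao and Xu \cite{gao}. The extended version \cite{langext} also relies on the strong law. We know of no other proof. Table~\ref{tab:compare} compares the argument of \cite{lang} with ours.

Our tools are classical. The left side of \eqref{eq:key} is the Shtarkov sum of universal coding \cite{shtarkov}, which is known to be multiplicative for product classes \cite[Lemma~5]{acharya}. Encoding the most probable blocks goes back to Shannon \cite{shannon}, and the threshold form used here is standard \cite[Ch.~1]{han}. The moment computation is a version of the Laplace transform proof of the weak law of large numbers; see \cite[Ch.~XIII]{feller}. Our contribution is to observe that \eqref{eq:key} reduces the nonlinear theorem to this argument.

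The closest earlier work to Section~\ref{sec5} is Berger's source coding game \cite{berger}, reviewed in \cite[Sec.~II]{palaiyanur}. There an adversary switches between distributions after seeing past symbols, and the rate-distortion function is the maximum over their convex hull. Our rate for the maximum error probability is the lossless counterpart of that formula, and we do not claim it as new. The Appendix uses Tops{\o}e's inequality for maximum entropy distributions \cite{topsoe}, a Chernoff bound, and a H\"older converse in the style of Arimoto \cite{arimoto}.

\section{Basic Notions of Sublinear Expectation}\label{sec2}

We work in the setting of \cite{lang}. Let $\mathcal H$ be a linear space of real functions on a set $\Omega$ that contains the constants and is closed under absolute values and under bounded Borel functions of finitely many of its elements. A family $\{P_\theta\}_{\theta\in\Theta}$ of probability measures on $\sigma(\mathcal H)$ defines the sublinear expectation $\E[\cdot]=\sup_\theta E_{P_\theta}[\cdot]$ and the capacities
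\[
V(A)=\sup_\theta P_\theta(A),\qquad v(A)=\inf_\theta P_\theta(A)=1-V(A^c).
\]

A \textit{discrete source} is a sequence $X_1,X_2,\ldots\in\mathcal H$ with values in a finite or countable alphabet $\X$. Let $\bX^n=(X_1,\ldots,X_n)$ and $p_\theta(x)=P_\theta(X_1=x)$. We abbreviate $V(\bX^n=\bx^n)$ to $V(\bx^n)$, and $V(\bX^n\in A)$ to $V(A)$ for $A\subseteq\X^n$, and likewise for $v$. In particular, $V(x)=\sup_\theta p_\theta(x)$.

For a distribution $p$ on $\X$, let $p^n(\bx^n)=\prod_{i}p(x_i)$ and $H(p)=\sum_xp(x)\log\frac1{p(x)}$. Here $\log$ has base $2$, and terms of weight zero are omitted. The nonlinear information entropy of \cite{lang} is $\hat H(X_1)=\sup_\theta H(p_\theta)$.

The term IID has Peng's meaning, as spelled out in \cite[Definition~4]{langext}. We need it only for bounded test functions.

\begin{definition}\label{def:iid}
A discrete source is IID if, for all $n\ge2$ and all bounded real functions $u$ on $\X$ and $\phi$ on $\X^n$, we have $\E[u(X_n)]=\E[u(X_1)]$ and
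\begin{equation}\label{eq:iid}
\E[\phi(\bX^n)]=\E\Big[\E[\phi(\bx^{n-1},X_n)]\big|_{\bx^{n-1}=\bX^{n-1}}\Big].
\end{equation}
\end{definition}

Nonnegative constants factor out of $\E$. Hence, for bounded functions $u_i\ge0$, induction on $n$ in \eqref{eq:iid} gives the familiar product rule
\begin{equation}\label{eq:prod}
\E\Big[\prod_{i=1}^nu_i(X_i)\Big]=\prod_{i=1}^n\E[u_i(X_1)].
\end{equation}

\section{Characterization of Uniformly Bounded Sources}\label{sec3}

A source satisfies the \textit{uniform boundedness condition} of \cite{lang} if, for some $M<\infty$,
\begin{equation}\label{eq:ub}
\sum_{\bx^n\in\X^n}V(\bx^n)\le M\qquad\text{for all }n\ge1.
\end{equation}

\begin{theorem}\label{thm:char}
A discrete IID source satisfies \eqref{eq:ub} if and only if all the $p_\theta$ equal one distribution $p$. In that case $V(x)=p(x)$, and $\bX^n$ has distribution $p^n$ under every $P_\theta$.
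\end{theorem}

\textit{Proof}: Taking $u_i=I_{\{x_i\}}$ in \eqref{eq:prod} gives $V(\bx^n)=\prod_iV(x_i)$, and summing gives \eqref{eq:key}. So \eqref{eq:ub} holds if and only if $\sum_xV(x)\le1$. Since $p_\theta(x)\le V(x)$ and $\sum_xp_\theta(x)=1$, this happens if and only if $p_\theta(x)=V(x)$ for all $\theta$ and $x$, that is, if and only if the $p_\theta$ coincide. In that case
\[
P_\theta(\bX^n=\bx^n)\le V(\bx^n)=p^n(\bx^n).
\]
Both sides sum to $1$ over $\X^n$, so they are equal. $\hfill\blacksquare$

The IID assumption enters only through $V(\bx^n)=\prod_iV(x_i)$. The proof in \cite{lang} uses the same factorization when it passes from its equation (6) to its typical set.

\section{Nonlinear Source Coding Theorem}\label{sec4}

A code of length $n$ consists of an encoder $f_n\colon\X^n\to\mathcal W$ and a decoder $g_n\colon\mathcal W\to\X^n$. Since $2^{nR}$ need not be an integer, we say as usual that the code has \textit{rate} $R\ge0$ if $|\mathcal W|=\lfloor2^{nR}\rfloor$. With $\hat{\bX}^n=g_n(f_n(\bX^n))$, its minimum and maximum error probabilities are
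\[
v(\hat{\bX}^n\ne\bX^n)\qquad\text{and}\qquad V(\hat{\bX}^n\ne\bX^n).
\]
In \cite{lang} these are written $\mathcal E[I_{\{\hat{\bX}^n\ne\bX^n\}}]$ and $\E[I_{\{\hat{\bX}^n\ne\bX^n\}}]$.

The following is \cite[Theorem~3]{lang}, with its moment and compactness conditions removed and its conclusions asserted for all large $n$.

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\ldots$ be a discrete IID source that satisfies \eqref{eq:ub}, and let $\epsilon>0$.
\begin{enumerate}
\item If $R>\inf_\theta\sum_xp_\theta(x)\log\frac1{V(x)}$, then for all large $n$ there is a code of length $n$ and rate $R$ with $v(\hat{\bX}^n\ne\bX^n)<\epsilon$.
\item If $R>\hat H(X_1)$, then for all large $n$ there is a code of length $n$ and rate $R$ with $V(\hat{\bX}^n\ne\bX^n)<\epsilon$.
\end{enumerate}
\end{theorem}

\textit{Proof}: By Theorem~\ref{thm:char}, both thresholds equal $H:=H(p)$, and both error probabilities equal the error probability under $p^n$. Let $R>H$; in particular, $H$ is finite. The set
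\begin{equation}\label{eq:code}
A_n=\{\bx^n: p^n(\bx^n)\ge2^{-nR}\}
\end{equation}
has at most $\lfloor2^{nR}\rfloor$ elements. Give them distinct indices, decode these indices correctly, and define the rest of the code arbitrarily. It remains to show that $p^n(A_n^c)\to0$.

Let $Z_n=p^n(\bX^n)^{1/n}$, and let $E$ denote expectation under $p^n$. For $t\in\{1,2\}$ and $0<u\le1$, the quantity $n(1-u^{t/n})$ lies in $[0,t\ln\frac1u]$ and tends to $t\ln\frac1u$. Dominated convergence therefore gives
\begin{align*}
E[Z_n^t]&=\Big(\sum_xp(x)\,p(x)^{t/n}\Big)^n\\
&=\Big(1-\frac{tH\ln2+o(1)}{n}\Big)^n\longrightarrow2^{-tH}.
\end{align*}
Expanding the square, we get $E[(Z_n-2^{-H})^2]\to0$. Outside $A_n$ we have $Z_n<2^{-R}<2^{-H}$, so Markov's inequality yields
\begin{equation}\label{eq:error}
p^n(A_n^c)\le\frac{E[(Z_n-2^{-H})^2]}{(2^{-H}-2^{-R})^2}\longrightarrow0.
\end{equation}
This proves both statements. $\hfill\blacksquare$

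The second paragraph is included to make the proof self-contained. It can be replaced by one application of the classical weak law of large numbers to $\log\frac1{p(X_i)}$.

\section{Examples of Bernoulli Type Sources without Uniform Boundedness}\label{sec5}

We now show that Theorem~\ref{thm:main} needs \eqref{eq:ub}, even when the other two conditions of \cite{lang} are kept. We use the following result, which is proved in the Appendix.

\begin{theorem}\label{thm:exact}
Consider an IID source on a finite alphabet, not necessarily satisfying \eqref{eq:ub}. Let $K$ be the closed convex hull of $\{p_\theta\}_{\theta\in\Theta}$, and let
\[
H_-=\inf_{\theta\in\Theta}H(p_\theta),\qquad H_+=\max_{q\in K}H(q).
\]
As $n\to\infty$, over codes of length $n$ and rate $R$:
\begin{enumerate}
\item the least minimum error probability tends to $0$ if $R>H_-$, and to $1$ if $R<H_-$;
\item the least maximum error probability tends to $0$ if $R>H_+$, and to $1$ if $R<H_+$.
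\end{enumerate}
\end{theorem}

Fix a nonempty compact set $Q\subset(0,1)$. Let the $X_i$ be the coordinates of $\Omega=\{0,1\}^{\mathbb N}$, and let $\mathcal H$ consist of the functions of finitely many coordinates. Let $\Theta$ be the set of all maps from finite binary strings, including the empty string, to $Q$. Define $P_\theta$ by
\[
P_\theta(X_n=0\mid\bX^{n-1}=\bx^{n-1})=\theta(\bx^{n-1}).
\]
The values of $\theta$ on strings of length $n-1$ can be optimized separately and do not affect the distribution of $\bX^{n-1}$. Hence the source satisfies Definition~\ref{def:iid}.

The moment condition of \cite{lang} asks that $|\log V(x)|$, evaluated at $x=X_i$, have a finite Choquet integral. It holds because this variable is bounded. The compactness condition asks that, for any bounded $Y_1,Y_2,\ldots\in\mathcal H$, every sequence in $\{P_\theta\}$ have a subsequence along which the expectations of all test functions $\phi(Y_1,\ldots,Y_d)$ converge to those under one member of the family. It holds because $\Theta$, a countable product of copies of $Q$, is sequentially compact, and $\theta\mapsto E_{P_\theta}[Y]$ is continuous for every $Y\in\mathcal H$.

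First take $Q=\{\frac13,\frac23\}$. Then $V(0)=V(1)=\frac23$, so the threshold in statement 1) of Theorem~\ref{thm:main} is $\log\frac32\approx0.585$. On the other hand,
\[
H_-=\hat H(X_1)=\log3-\tfrac23\approx0.918,\qquad H_+=1.
\]
By Theorem~\ref{thm:exact}, statement 1) fails at $R=0.8$ and statement 2) fails at $R=0.95$, since the relevant error probability tends to $1$. Short blocks do not help either: a code of rate below $1$ decodes some block incorrectly, so both of its error probabilities are at least $3^{-n}$.

Next take $Q=[a,b]$ with $0<a<b<1$, an interval family as in \cite[Sec.~V]{lang}. Now $V(0)=b$ and $V(1)=1-a$, so the sum in \eqref{eq:ub} equals $(1+b-a)^n$ and is unbounded. Each $p_\theta$ satisfies $0<p_\theta(x)\le V(x)$, with strict inequality on the right for some $x$. Choosing $\theta$ to minimize the entropy, we obtain
\[
\inf_\theta\sum_xp_\theta(x)\log\frac1{V(x)}<H_-.
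\]
Statement 1) therefore fails here too, and the compression below $\inf_\theta H(p_\theta)$ suggested in \cite{lang} does not occur. Statement 2) remains true for this source. More generally, it holds for every IID source on a finite alphabet whose family $\{p_\theta\}$ is convex, because then $H_+=\hat H(X_1)$.

\section{Conclusion}\label{sec6}

We proved the nonlinear source coding theorem of \cite{lang} with one code and no limit theorem for sublinear expectations. For a discrete IID source, uniform boundedness is equivalent to having a single distribution, so the theorem reduces to the direct part of Shannon's theorem. Without that condition, both statements can fail. For finite alphabets, the optimal rate is then the infimum of the entropy over the family under the minimum error probability criterion, and the maximum of the entropy over its closed convex hull under the maximum error probability criterion.

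\appendix[Proof of Theorem~\ref{thm:exact}]

Every $r\in K$ satisfies $\sum_xr(x)u(x)\le\E[u(X_1)]$ for all $u$. Induction on $n$ in \eqref{eq:iid} gives $\sum_{\bx^n}r^n(\bx^n)\phi(\bx^n)\le\E[\phi(\bX^n)]$ for all $\phi$. Applying this to $I_A$ and $I_{A^c}$, we get
\begin{equation}\label{eq:sandwich}
v(A)\le r^n(A)\le V(A),\qquad r\in K,\ A\subseteq\X^n.
\end{equation}
Fix $q\in K$ with $H(q)=H_+$.

\textit{Rates above $H_-$.} Choose $\theta$ with $H(p_\theta)<R$, and use the code \eqref{eq:code} with $p=p_\theta$. The derivation of \eqref{eq:error} applies to any distribution of entropy less than $R$. So \eqref{eq:sandwich} gives $v(A_n^c)\le p_\theta^n(A_n^c)\to0$.

\textit{Rates above $H_+$.} Symbols with $V(x)=0$ almost surely never occur under any $P_\theta$, so we delete them. For $0<\lambda<1$, let $r=(1-\lambda)q+\lambda p_\theta\in K$. Gibbs' inequality $\sum_xq(x)\log\frac1{r(x)}\ge H(q)$ gives
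\[
H_+\ge H(r)\ge(1-\lambda)H_++\lambda\sum_xp_\theta(x)\log\frac1{r(x)}.
\]
Subtract $(1-\lambda)H_+$, divide by $\lambda$, and let $\lambda\to0$. This shows that $\sum_xp_\theta(x)\log\frac1{q(x)}\le H_+$ for every $\theta$. In particular, $q$ is positive on the finite set $\X$. Hence, for small $t>0$,
\[
\E[q(X_1)^{-t}]\le1+tH_+\ln2+O(t^2)<2^{tR}.
\]
Use the code \eqref{eq:code} with $p=q$. By Markov's inequality and \eqref{eq:prod},
\[
V(A_n^c)\le\big(2^{-tR}\,\E[q(X_1)^{-t}]\big)^n\longrightarrow0.
\]

\textit{Rates below $H_-$.} Let $t>0$, $s=t/(1+t)$ and $c=\sup_\theta\sum_xp_\theta(x)^{1+t}$. For $u\ge0$, H\"older's inequality gives $\E[u(X_1)^s]\le c^{1/(1+t)}(\sum_xu(x))^s$. Applying this to the inner expectation in \eqref{eq:iid} and inducting on $n$, we obtain
\[
\E[\phi(\bX^n)^s]\le c^{n/(1+t)}\Big(\sum_{\bx^n}\phi(\bx^n)\Big)^s,\qquad\phi\ge0.
\]
For any code of rate $R$, the set $D$ of correctly decoded blocks has at most $2^{nR}$ elements. Taking $\phi=I_D$ gives
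\begin{equation}\label{eq:converse}
V(D)^{1+t}\le(2^{tR}c)^n.
\end{equation}
We have $e^{-y}\le1-y+y^2$ for $y\ge0$, and $z\ln^2z\le1$ for $0<z\le1$. Thus every distribution $p$ on $\X$ satisfies
\begin{equation}\label{eq:taylor}
\begin{aligned}
\sum_xp(x)^{1+t}&\le1-tH(p)\ln2+t^2|\X|\\
&\le2^{-tH(p)}e^{t^2|\X|}.
\end{aligned}
\end{equation}
If $R<H_-$, then $2^{tR}c<1$ for small $t$. By \eqref{eq:converse}, the minimum error probability $1-V(D)$ tends to $1$, uniformly over codes.

\textit{Rates below $H_+$.} With $D$ as above, H\"older's inequality on $\X^n$ gives
\[
q^n(D)^{1+t}\le\Big(2^{tR}\sum_xq(x)^{1+t}\Big)^n.
\]
By \eqref{eq:taylor}, the right side tends to $0$ for small $t$. By \eqref{eq:sandwich}, the maximum error probability satisfies $V(D^c)\ge1-q^n(D)\to1$, again uniformly over codes. $\hfill\blacksquare$

\end{document}
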